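# When Does Stochastic Gradient Succeed for Bandits with Infinitely Many Actions?

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many actions, the stochastic gradient bandit algorithm is known to converge almost surely at *any* constant learning rate. We show that this is false for countably many actions, and we find the exact boundary. Every bandit with bounded rewards and nonzero optimal value has an explicit *critical learning rate* $\eta_c\in[0,\infty]$. Below $\eta_c$, the expected reward converges almost surely to the optimum from every initial policy. Above $\eta_c$, it almost surely oscillates forever from a generic initial policy, in the sense of Baire category. In the classical Bernoulli bandit with infinitely many arms $\eta_c=0$, and every constant learning rate generically gives linear regret along a subsequence of horizons. Two findings explain this: first, "weak exploration" holds regardless of the number of actions; second, update noise spread over many rare actions need not vanish. The same analysis gives a high-probability logarithmic regret bound that holds at every constant learning rate and does not depend on the number of actions.

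## 1. Introduction

Classical algorithms for multi-armed bandits, such as UCB (Auer et al., 2002), try every action, so their cost grows with the number of actions $K$. The gradient bandit algorithm (Williams, 1992; Sutton & Barto, 2018, Section 2.8) instead starts from a given policy and improves it using its own samples. Methods of this kind are routinely applied to action sets that cannot be enumerated, such as the set of all texts.

Mei et al. (2023) proved that the algorithm converges globally with a small constant learning rate. They attributed this to two effects: the noise of the update *vanishes automatically*, and the update *explores weakly*. Their analysis needs a finite $K$, and their learning rate shrinks as $K$ grows. This leaves a basic question:

> *Does stochastic gradient succeed for bandits because of the update itself, or because there are only finitely many actions?*

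We answer this question for countable action sets. Weak exploration belongs to the update. The vanishing of noise does not, and it breaks down at a learning rate that we compute exactly.

| Reference | Actions | Learning rate $\eta$ | Result |
|---|---|---|---|
| Mei et al. (2023) | finite, no ties | $O(\Delta^2/K^{3/2})$ | a.s. convergence |
| Mei et al. (2024) | finite, no ties | any constant | a.s. convergence, asymptotic pathwise $O(\log T)$ regret |
| Robertson et al. (2025) | finite | any constant | a.s. convergence |
| Lattimore (2026b) | finite | depends on gaps and $T$ | expected regret $O(K\log K\log T/\eta)$ |
| Jia & Ouyang (2026) | finite | $O(1/K)$ | logarithmic expected regret |
| **This paper** | **countable** | **any constant** | **a.s. convergence below $\eta_c$, generic failure above** |
| **This paper** | **countable, isolated optimum** | **any constant** | **$K$-free logarithmic regret with high probability** |

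*Table 1. Guarantees for the gradient bandit algorithm with a constant learning rate.*

Table 1 lists the closest work. Mei et al. (2024) removed the restriction on the learning rate. Robertson et al. (2025) allowed ties and showed that every action is sampled infinitely often. Baudry et al. (2025) showed that expected regret can be polynomial unless $\eta$ scales inversely with $K$. Lattimore (2026a,b) and Jia & Ouyang (2026) gave Lyapunov analyses of the algorithm and its diffusion limit. We borrow two tools that appear in these analyses: conservation of the sum of the logits, and powers of exponentiated logits as potentials.

These results have two limitations. **First**, the convergence proofs rely on a finite action set. **Second**, the regret bounds grow with $K$ or have unspecified instance-dependent constants. Our contributions address both.

- We identify the critical learning rate for almost sure convergence (Theorem 5.1). Finite bandits have $\eta_c=\infty$, so convergence to the optimal value in the finite case is a special case. Failure can mean linear regret (Theorem 5.5), whereas standard decaying rates always converge (Corollary 3.3).
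- If the optimal action $a^*$ is unique and isolated, the regret is at most $\frac{16}{\eta}\log T+\exp(C/\pi_1(a^*))$ with high probability, where $C$ does not depend on $K$ (Theorem 5.3). The exponential term is necessary (Proposition 5.4).

Sections 2 and 3 give the setting and the exploration results. Section 4 analyzes the noise, Section 5 states the main theorems, and Section 6 treats baselines. All proofs are in the appendices.

## 2. Gradient Bandit Algorithms

Let $\mathcal A$ be finite or countably infinite. Action $a$ has a reward law $P_a$ on $[-1,1]$ with mean $r(a)$. Other reward ranges can be absorbed into the learning rate. Put $r^*=\sup_a r(a)$ and $\Delta_a=r^*-r(a)$. Ties are allowed, and the supremum need not be attained.

**Algorithm 1** (Gradient bandit algorithm).
*Input:* a policy $\pi_1$ with full support and a rate $\eta>0$. Set $\theta_1=\log\pi_1$. For $t\ge1$:

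1. Draw $a_t\sim\pi_t=\mathrm{softmax}(\theta_t)$ and observe $R_t\sim P_{a_t}$.
2. Set $\theta_{t+1}=\theta_t+\xi_t$, where $\xi_t(a)=\eta R_t(\mathbb I\{a_t=a\}-\pi_t(a))$.

For a vector $v$ and a set $S$, write $v(S)=\sum_{a\in S}v(a)$. Define
$$w_t=e^{\theta_t},\qquad h_t=\frac1{w_t(\mathcal A)},\qquad g_t=r^*-\pi_t^\top r,\qquad \mathrm{Reg}_T=\sum_{t\le T}g_t .$$
We call $w_t(a)$ the *weight* of $a$, so that $\pi_t=h_tw_t$. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Proposition 2.1.** *For all $S\subseteq\mathcal A$ and $\varphi:\mathcal A\to[0,1]$, with time indices omitted,*
$$\xi(\mathcal A)=0,\qquad \|\xi\|_1\le2\eta,\qquad|\xi(S)|\le\eta,\qquad \mathbb E_t\xi(a)=\eta\pi(a)(g-\Delta_a),\tag{1}$$
$$\mathbb E_t|\xi(S)|\le2\eta\,\pi(S)\pi(S^c),\qquad \mathbb E_t\xi(S)^2\le\eta^2\pi(S)\pi(S^c),\tag{2}$$
$$\sum_a\varphi(a)\,\mathbb E_t\xi(a)=\eta\sum_{a,b}\varphi(a)(1-\varphi(b))\,\pi(a)\pi(b)(\Delta_b-\Delta_a).\tag{3}$$

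## 3. Preliminary Analysis: Weak Exploration Is Dimension Free

In this section only, we allow any bounded deterministic learning rates $\eta_t>0$ with $\sum_t\eta_t=\infty$.

A logit can gain only what the others lose. With infinitely many actions this supply is unlimited. However, the expected loss in one round is $O(\eta_th_t)$, because the initial weights are summable.

**Lemma 3.1** (Weak exploration). *Almost surely, $\sum_t\eta_th_t=\infty$ and every action is sampled infinitely often.*

**Theorem 3.2** (Recurrence). *Almost surely, $\liminf_{t\to\infty}g_t=0$.*

**Corollary 3.3.** *If also $\sum_t\eta_t^2<\infty$, then $g_t\to0$ almost surely, for every bandit and every $\pi_1$.*

So the algorithm always comes arbitrarily close to the optimal value. With a constant rate, the remaining question is whether it stays there.

## 4. New Analysis: When Noise Does Not Vanish

### 4.1. Rare Actions and the Critical Learning Rate

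For a law $Q$ on $[-1,1]$, let
$$\Delta_Q=r^*-\int x\,dQ,\qquad\psi_Q(s)=\int e^{sx}\,dQ(x)-1-sr^* .$$

**Lemma 4.1.** *For $0<s\le2$, with an error constant depending only on $\eta$,*
$$\mathbb E_te^{s\xi_t(a)}=1+\pi_t(a)\big[\psi_{P_a}(s\eta)+s\eta g_t\big]+O(\pi_t(a)^2).$$

Near the optimum, the logit of a rare suboptimal action drifts down. If $\psi_{P_a}(\eta)>0$, its *weight* nevertheless drifts up. This is harmless for a single action, but a large population of such actions realizes the expected growth.

**Definition 4.2.** A *limit law* is a weak limit of $P_{a_n}$ along a sequence of distinct actions. Let $\mathcal L^*$ and $\mathcal L^-$ be the sets of limit laws with $\Delta_Q=0$ and $\Delta_Q>0$, respectively. If $\mathcal L^*=\emptyset$, set $\eta_c=\infty$. Otherwise set
$$\boxed{\ \eta_c=\sup\Big\{s\ge0:\ \int e^{sx}\,dQ(x)\le1+sr^*\ \text{ for all }Q\in\mathcal L^-\Big\}.\ }$$

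Each $\psi_Q$ is convex and vanishes at $0$, so the set in the box is an interval. The equation $\psi_Q(s)=0$ has the form of the Cramér–Lundberg equation of ruin theory.

**Assumption 4.3.** If $\mathcal L^*\ne\emptyset$, then $r^*\neq0$.

For rewards in $[0,1]$, this excludes only the bandit whose rewards are all zero.

### 4.2. Stability

**Lemma 4.4** (Stability). *Let $\beta\in(0,1]$, $\varepsilon=\beta^2/192$ and $G=\{a:\Delta_a\le\varepsilon\}$. Suppose that $\{a:\Delta_a>\beta\}$ is a disjoint union $M\cup B$, and that for some $\gamma,c_0>0$, $m<\infty$ and $p\in(1,2]$:*

- *(S1) No $\Delta_a$ lies in $(\varepsilon,\varepsilon+\gamma)$ or in $(\beta,\beta+\gamma)$.*
- *(S2) $\min(|G|,|M|)\le m$.*
- *(S3) $\mathbb E_te^{p\xi_t(a)}\le1-c_0\pi_t(a)$ whenever $a\in B$, $g_t\le\beta$ and $\pi_t(a)\le\beta$.*

*Then for every $\delta>0$ there is $\rho>0$, depending only on $(\eta,\beta,\gamma,c_0,m,p,\delta)$, such that $g_1\le\rho$ implies $\Pr(\sup_tg_t>\beta)\le\delta$.*

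The difficulty is that the total weight of $G$ can collapse. A leading action may pass its logit to a crowd of rare, equally good actions, where it adds almost no weight. We therefore track
$$\sum_{a\in G}\log(1+\ell_tw_t(a))$$
for a growing, adaptively chosen scale $\ell_t$. This potential measures frequent actions by their logits and rare actions by their weights. Its drift dominates its variance with constants free of $K$. It thus takes over the role of the growth condition of Mei et al. (2023).

### 4.3. Instability

Fix $P_*\in\mathcal L^*$, $Q\in\mathcal L^-$ and $\nu>0$. The *reduced model* has three kinds of actions:

- a finite nonempty set $F\subset\mathcal A$ with fixed positive initial weights;
- a set $B$ of $n$ actions, each with law $Q$ and initial weight $n^{-1-\nu}$;
- an action $0$ with law $P_*$ whose weight is frozen at $1$, so that $\xi_t(0)$ is computed but not applied.

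Action $0$ stands for a crowd of nearly optimal actions, each too rare to move. Here $\pi_t(0)=h_t\le1$, and Proposition 2.1 and Lemma 4.1 still hold. Define the *clock* $\tau_t=\sum_{s<t}h_s$, and put $\ell=n^{1+\nu}\log^2n$.

**Lemma 4.5** (Outbreak). *Let $\lambda,k,c>0$ with $\lambda(k+1+\nu)<1$. Let $\sigma$ be a stopping time such that, for all $t<\sigma$ and $a\in B$,*
$$w_t(a)\le n^k\qquad\text{and}\qquad\mathbb E_te^{\lambda\xi_t(a)}\ge1+c\,\pi_t(a)(1-\pi_t(a)).$$
*Then $\Pr(\sigma<\infty,\ \tau_\sigma\le\ell)\to1$ as $n\to\infty$.*

**Lemma 4.6** (The initial leaders fade). *Let $r^*\ne0$ and $\delta>0$. For all large $n$ there is a stopping time $T_0$ such that, with probability at least $1-\delta$:*

- *$w_t(a)\le n^{-1-\nu/2}$ for all $a\in B$ and $t\le T_0$;*
- *$w_t(F)\le\Delta_Q/4$ for all $t\ge T_0$ with $\tau_t\le\ell$.*

Lemma 4.6 holds even if $F$ contains an optimal action that initially has almost all the probability.

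## 5. New Global Convergence Results

### 5.1. Asymptotic Global Convergence

Give the set of full-support policies the $\ell^1$ topology. It is a $G_\delta$ subset of a complete metric space, hence a Baire space. A property holds for *generic* $\pi_1$ if it holds on a countable intersection of dense open sets. Such initial policies are in particular dense.

**Theorem 5.1** (Critical learning rate). *Suppose Assumption 4.3 holds.*

1. *If $\eta<\eta_c$, then for every $\pi_1$, almost surely $\pi_t^\top r\to r^*$.*
2. *If $\eta>\eta_c$, pick any $Q\in\mathcal L^-$ with $\psi_Q(\eta)>0$. There is $\kappa>0$ such that for generic $\pi_1$, almost surely,*
$$\liminf_{t\to\infty}g_t=0\qquad\text{and}\qquad\limsup_{t\to\infty}g_t\ge\kappa\Delta_Q.$$
*If $r^*>0$, one can take $\kappa=1$.*

Part 1 combines recurrence with stability. For part 2, we hide the reduced model in an arbitrarily light tail of $\pi_1$. The use of category follows Freedman's (1965) theorem on the inconsistency of Bayes estimates on countable spaces.

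**Illustration.** Consider Bernoulli rewards, and suppose that $r^*>0$ is a limit point of the sequence of means. Let $r'$ be the supremum of the other limit points. If $0<r'<r^*$, then $\eta_c$ solves
$$\frac{e^{\eta_c}-1}{\eta_c}=\frac{r^*}{r'}.$$
Means that accumulate at $0.9=r^*$ and at $0.8$ give $\eta_c\approx0.231$. This holds even with distinct means and a unique optimal action. If $r'=r^*$, then $\eta_c=0$.

**Remark 5.2** (Large finite bandits). Below $\eta_c$, the radius $\rho$ of Lemma 4.4 works for every finite subset of the actions, with gaps still measured from $r^*$. Above $\eta_c$, the construction in Appendix C.3 gives finite subsets on which the algorithm starts arbitrarily near $r^*$ and, with probability near one, later loses a fixed amount. Thus $\eta_c$ is also the threshold for stability that is uniform in $K$.

### 5.2. Regret

**Theorem 5.3** (Dimension-free regret). *Suppose that $a^*$ is optimal and $\Delta_a\ge\Delta>0$ for all $a\ne a^*$. For all $\eta,\delta>0$ there is $C=C(\eta,\Delta,\delta)$ such that, with probability at least $1-\delta$,*
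$$\mathrm{Reg}_T\le\frac{16}{\eta}\log T+\exp\Big(\frac{C}{\pi_1(a^*)}\Big)\qquad\text{for all }T\ge1.$$

By the lower bounds of Baudry et al. (2025), no such bound holds in expectation for all $\eta$. The dependence on the initial policy is also of the right order.

**Proposition 5.4.** *For every $\eta$ there is $c>0$ with the following property. For all small $q$, some finite bandit with $\Delta=1/2$ and $\pi_1(a^*)=q$ has $\Pr(\mathrm{Reg}_T\ge T/4)\ge1/2$ at $T=\lfloor e^{c/q}\rfloor$.*

This is the large-$K$ form of the softmax plateau studied by Mei et al. (2020). For exact gradients and fixed $K$, Wang et al. (2026) prove an escape time of $\Omega(q^{-(K-1)})$.

Without an isolated optimum, the oscillations can fill a constant fraction of all rounds. The hypothesis below holds almost surely when the means are independent and uniform on $[0,1]$, which is the model of Berry et al. (1997).

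**Theorem 5.5** (Linear regret). *Let the rewards be Bernoulli, with means that are distinct, less than $1$ and dense in $[0,1]$. For every $\eta>0$ there is $c>0$ such that, for generic $\pi_1$, almost surely $\limsup_T\mathrm{Reg}_T/T\ge c$.*

## 6. The Effect of Baselines

Subtracting a constant baseline $b\ne r^*$ shifts every reward law, so Theorem 5.1 applies after rescaling. The condition defining $\eta_c$ becomes
$$\int e^{s(x-r^*)}\,dQ(x)\le\big(1+s(r^*-b)\big)\,e^{-s(r^*-b)}.$$
The right side increases as $b$ approaches $r^*$ from either side. Hence moving the baseline toward the optimal value never lowers the critical rate.

For finite bandits, a constant baseline does not affect whether the algorithm converges. Here it can decide the matter. Suppose that rewards are deterministic and equal to $1$ or $1/2$, with infinitely many actions of each kind. Then $\eta_c\approx2.51$ for $b=0$, while $\eta_c=\infty$ for $b\in[1/2,1)$.

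## 7. Conclusions

On a countable action set, stochastic gradient always reaches nearly optimal policies. Whether it stays near them is decided by the exponential moments of the limit laws.

We have not settled the boundary case $\eta=\eta_c$, or the case excluded by Assumption 4.3. Our negative results concern generic initial policies and do not decide the behavior of any particular one. It is also open whether $\eta_t\to0$ can replace square summability in Corollary 3.3.

---

In the appendices we often omit the time index and write $X'$ for $X_{t+1}$. The letters $c,C$ denote positive constants that may change between lines. Appendix D collects the martingale facts that we use.

## A. Proofs of the Basic Properties

**Proof of Proposition 2.1.** Equations (1) and (2) follow from $\xi(S)=\eta R(\mathbb I\{a_t\in S\}-\pi(S))$ and $|R|\le1$. The left side of (3) equals $\eta\sum_{a,b}\varphi(a)\pi(a)\pi(b)(\Delta_b-\Delta_a)$. The same sum with $\varphi(a)\varphi(b)$ in place of $\varphi(a)$ vanishes by antisymmetry. Subtracting it gives (3). ∎

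**Proof of Lemma 3.1.** Let $\bar\eta=\sup_t\eta_t$ and $D_t=\sum_a(\theta_1(a)-\theta_t(a))_+$. By (1), also $D_t=\sum_a(\theta_t(a)-\theta_1(a))_+$, so $w_t\le e^{D_t}w_1$. In the first sum, the term of $a$ can change in round $t$ only if $w_t(a)\le e^{\bar\eta}w_1(a)$. Using (2) and $w_1(\mathcal A)=1$,
$$h_t\ge e^{-D_t},\qquad\mathbb E_t|D_{t+1}-D_t|\le2e^{\bar\eta}\eta_th_t.\tag{4}$$
On the event $\sum\eta_th_t<\infty$, Lemma D.2(a) shows that $D_t$ is bounded. Then $\inf_t h_t>0$, contradicting $\sum\eta_t=\infty$. So this event is null.

If $\sum_t\pi_t(a)<\infty$, then $\theta_t(a)$ converges by (2) and Lemma D.2(a). This forces $\sum h_t=\sum\pi_t(a)/w_t(a)<\infty$, a null event. Lemma D.2(b) finishes the proof. ∎

**Proof of Theorem 3.2.** Fix $\varepsilon>0$ and an action $a$ with $\Delta_a\le\varepsilon$. Apply Lemma D.1 to
$$X_t=\xi_t(a)\mathbb I\{g_t\ge2\varepsilon\},\qquad\alpha_t=\varepsilon\eta_t\pi_t(a)\mathbb I\{g_t\ge2\varepsilon\}.$$
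Put $\Pi_t=\sum_{s<t}\eta_s\pi_s(a)$. On the event that $g_t\ge2\varepsilon$ eventually, we get $w_t(a)\ge c\,e^{\varepsilon\Pi_t/2}$ for a random $c>0$. Then
$$\sum_t\eta_th_t\le c^{-1}\sum_t(\Pi_{t+1}-\Pi_t)e^{-\varepsilon\Pi_t/2}<\infty.$$
By Lemma 3.1, the event is null. ∎

**Proof of Corollary 3.3.** Let $f(s)=\mathrm{softmax}(\theta_t+s\xi_t)^\top r$. Then $\mathbb E_tf'(0)=\eta_t\sum_a\pi(a)^2(g-\Delta_a)^2\ge0$. The second derivative is the mixed central moment of $(\xi,\xi,r)$ under the intermediate policy, so $|f''|\le2\eta_t^2$. Hence $g_t+\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. It converges, and the limit is $0$ by Theorem 3.2. ∎

**Proof of Lemma 4.1.** With $I=\mathbb I\{a_t=a\}$,
$$e^{s\xi(a)}=e^{-s\eta R\pi(a)}\big(1+I(e^{s\eta R}-1)\big)=1-s\eta R\pi(a)+I(e^{s\eta R}-1)+O\big(\pi(a)^2+I\pi(a)\big).$$
Take expectations and use $\mathbb E_tR=r^*-g$. ∎

## B. Proofs of Convergence

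### B.1. Proof of Lemma 4.4

Constants here depend only on $(\eta,\beta,\gamma,c_0,m,p)$. Define rescaled weights by
$$y_1=(\beta/\rho)\,\pi_1,\qquad y_{t+1}(a)=y_t(a)\,e^{\xi_t(a)+d_t},$$
where
$$z=y(\mathcal A),\qquad u=\sum_ay(a)(\Delta_a-\varepsilon)_+,\qquad d=\frac{\eta\,(2\varepsilon y(G)+u/2)}{z^2}.$$
Thus $\pi=y/z$ and $0\le d\le2\eta/z$. Put $\zeta=y/(1+y)$ and
$$H=\sum_{a\in G}\log(1+y(a)),\quad N=\zeta(G),\quad\alpha=\frac Nz+\pi(G)\pi(G^c),\quad A_t=H_1+\sum_{s<t}\alpha_s .$$
We have $N\le H\le y(G)\le z$ and $(1-\zeta)\pi=\zeta/z$.

For $\lambda\in(0,1]$ and all $y>0$, we have $\log(1+y)\le C_\lambda\,\zeta^{1/(1+\lambda)}y^{\lambda/(1+\lambda)}$. Hölder's inequality then gives
$$H^{1+\lambda}\le C_\lambda\,N\,y(G)^\lambda.\tag{5}$$

Since $g_1\le\rho$, Markov's inequality gives $y_1(M\cup B)\le1$ and $y_1(G)\ge(\beta/\rho)(1-\rho/\varepsilon)$. Also $H_1\ge\log(1+y_1(G))$. So we may assume that $H_1$ exceeds any given constant.

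**Step 1: $H$ grows.** Use the convexity of $x\mapsto\log(1+e^x)$, and (3) with $\varphi=\zeta\,\mathbb I_G$. Since $\zeta y=y-\zeta$ and $0\le\Delta_a\le\varepsilon$ on $G$,
$$\mathbb E_t[H'-H]\ge\frac{\eta\,(y(G)-N)(u-\varepsilon N)}{z^2}+dN.\tag{6}$$
After substituting $d$, the right side is at least $\eta\,y(G)(u/2+\varepsilon N)/z^2$. By (S1), $u\ge\gamma y(G^c)$. Since $N/z\le\pi(G)$, we also have $N/z\le\pi(G)N/z+\pi(G)\pi(G^c)$. Therefore $\mathbb E_t[H'-H]\ge c\alpha$.

When $H\ge1$ we have $d\le2\eta$. The mean value theorem then gives
$$|H'-H|\le|\xi(G)|+C\sum_{a\in G}(1-\zeta(a))|\xi(a)|+CdN.$$
By (1) and (2),
$$|H'-H|\le C,\qquad\mathbb E_t|H'-H|\le C\alpha.\tag{7}$$
Apply Lemma D.1 to $(H'-H)\mathbb I\{H\ge1\}$ with $x=H_1/2$. For some $c_1>0$, with probability at least $1-e^{-cH_1}$, we have $H_t\ge c_1A_t$ for all $t$.

**Step 2: a stopping time.** Let $Y=y(B)/H$. Let $\sigma$ be the first time that
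$$H<c_1A,\qquad\text{or}\qquad y(M)>\beta y(G)/8,\qquad\text{or}\qquad Y>\beta/8.$$
Before $\sigma$ we have $y(M\cup B)\le\beta y(G)/4$. Hence
$$z(g-\beta)\le2y(M\cup B)-(\beta-\varepsilon)y(G)\le0,$$
so $g\le\beta$. Also $\pi(M\cup B)\le\min(\pi(G),\pi(G^c))\le2\alpha$.

It suffices to show that $\Pr(\sigma<\infty)\to0$ as $H_1\to\infty$. Step 1 handles the first way of stopping. All drift computations below are for $t<\sigma$.

**Step 3: the set $M$.** Let $f=(1+y)^\lambda$ with $\lambda\in(0,1]$. As a function of $\log y$, it has first derivative $\lambda\zeta f$ and second derivative $\lambda\zeta f(\lambda\zeta+1-\zeta)$. For $a\in M$, (S1) gives $\mathbb E_t\xi(a)\le-\eta\gamma\pi(a)$. By Taylor's theorem, with $C$ depending only on $\eta$,
$$\mathbb E_t[f_{t+1}(a)-f_t(a)]\le\lambda\zeta(a)f(a)\big[-\eta\gamma\pi(a)+C\lambda\pi(a)+C/z\big].$$
Fix $\lambda$ so small that $C\lambda\le\eta\gamma/2$. The right side is then at most $\zeta(a)f(a)(C-cy(a))/z$.

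Let $\Phi=\sum_{a\in M}(f(a)-1)$. Then $\Phi\le\sum_M\zeta f$ and $\Phi'\le C\Phi$. Moreover,
$$\mathbb E_t|N'-N|\le C\sum_G\zeta(1-\zeta)(\pi+d)\le CN/z.$$
Write $N'\Phi'-N\Phi=N(\Phi'-\Phi)+\Phi'(N'-N)$. Since $f\cdot(C-cy)$ is bounded above,
$$\mathbb E_t[N'\Phi'-N\Phi]\le\frac Nz\sum_M\zeta f\cdot(C-cy)\le\frac{CN\zeta(M)}z\le C\alpha.$$
The last step uses (S2). Either $\zeta(M)\le m$, or else $N\le m$ and $\zeta(M)/z\le\pi(M)\le2\alpha$.

Thus $N\Phi/A^{1+\lambda}+CA^{-\lambda}$, stopped at $\sigma$, is a nonnegative supermartingale. Its initial value is at most $CH_1^{-\lambda}$. So with probability at least $1-CH_1^{-\lambda/2}$, we have $N\Phi\le H_1^{-\lambda/2}A^{1+\lambda}$ for all $t\le\sigma$.

The function $(1+y)^\lambda-1$ is subadditive. On this event and the event of Step 1, we therefore have, for $t\le\sigma$,
$$y(M)^\lambda\le1+\Phi\le1+CH_1^{-\lambda/2}H^{1+\lambda}/N.\tag{8}$$
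By (5) and $y(G)\ge c_1H_1$, this gives $(y(M)/y(G))^\lambda\le CH_1^{-\lambda/2}$. For large $H_1$, the second way of stopping is excluded.

**Step 4: the set $B$.** Let $V=\sum_By^p$ and $v=\sum_By^p\pi$. By (S3),
$$\mathbb E_tV'\le V+\frac1z\sum_By^p(C-c_0y)\le V+C\pi(B)-\frac{c_0}2v.$$
Divide by $A_{t+1}^p$ and sum over $t<\sigma$. We have $V_1\le1$, $\pi(B)\le2\alpha$, $H_t\ge cA_{t+1}$ and $\sum_t\alpha_t/A_{t+1}^p\le CH_1^{1-p}$. Hence
$$\mathbb E\sum_{t<\sigma}e_t\le CH_1^{1-p},\qquad\text{where }e_t=\frac{\alpha_t+v_t}{H_t^p}.\tag{9}$$

We claim that
$$Y\ge\beta/16\quad\Longrightarrow\quad\mathbb E_t[H'-H]\ge dH.\tag{10}$$
In this case $u\ge\beta y(B)/2\ge6\varepsilon H$. Since $N\le H\le y(G)$, it follows that
$$u-\varepsilon N\ge2\varepsilon H+\frac u2\ge\Big(2\varepsilon y(G)+\frac u2\Big)\frac H{y(G)}.$$
So the first term in (6) is at least $dH(y(G)-N)/y(G)\ge d(H-N)$. This proves (10).

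Now write $Y'=(Y+J)(1+b)$, where
$$J=\frac1H\sum_{a\in B}y(a)(e^{\xi(a)}-1),\qquad1+b=\frac{e^dH}{H'}.$$
Both $J$ and $b$ are bounded by a constant.

By (S3) and Jensen's inequality, $\mathbb E_tJ\le0$. Also $H|J|\le C\big(y(a_t)\mathbb I\{a_t\in B\}+\sum_By\pi\big)$, so $\mathbb E_t|J|^p\le Ce_t$.

With $x=(H'-H)/H$, we have $b=d-x+O(d^2+x^2)$. By (7), $\mathbb E_t|x|^p\le Ce_t$. By (5) with exponent $p-1$,
$$d^p\le\frac{C\,(N/z)}{Nz^{p-1}}\le\frac{C\alpha}{H^p}.$$
Hence $\mathbb E_t|b|^p\le Ce_t$. By (10), also $\mathbb E_tb\le Ce_t$ when $Y\ge\beta/16$.

Since $|Jb|\le C(|J|^p+|b|^p)$, we conclude that $\mathbb E_t|Y'-Y|^p\le Ce_t$, and that $\mathbb E_t[Y'-Y]\le Ce_t$ when $Y\ge\beta/16$. The function $U(Y)=(Y-\beta/16)_+^p$ has a $(p-1)$-Hölder derivative that vanishes for $Y\le\beta/16$. Therefore
$$\mathbb E_t[U(Y')-U(Y)]\le Ce_t.$$
As $U(Y_1)=0$, (9) gives $\Pr(\sigma<\infty,\ Y_\sigma>\beta/8)\le CH_1^{1-p}$. This handles the third way of stopping. ∎

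### B.2. Proof of Theorem 5.1, part 1

We verify (S1)–(S3) for all small $\beta$. Recall that the laws on $[-1,1]$ form a weakly compact set, and that the set of limit laws is closed.

If $\mathcal L^*=\emptyset$, then for some $\Delta_0>0$ only finitely many actions have $\Delta_a\le\Delta_0$. For $\beta<\Delta_0$, take $B=\emptyset$. Then $G$ is finite and all three conditions hold.

Otherwise, choose $p\in(1,2]$ and $s$ with $p\eta<s<\eta_c$. For $Q\in\mathcal L^-$, Jensen's inequality and $r^*\ne0$ give
$$e^{s(r^*-\Delta_Q)}\le1+sr^*<e^{sr^*}.$$
Hence $\Delta_Q\ge\Delta_0$ on $\mathcal L^-$ for some $\Delta_0>0$, and $\mathcal L^-$ is compact. Each compact subinterval of $(0,\Delta_0)$ contains the gaps of only finitely many actions. This gives (S1) for $\beta<\Delta_0$.

For $Q\in\mathcal L^-$, the convex function $\psi_Q$ has $\psi_Q(0)=0$, $\psi_Q'(0)<0$ and $\psi_Q(s)\le0$. So $\psi_Q(p\eta)<0$. By compactness, $\psi_Q(p\eta)\le-3c_0$ on $\mathcal L^-$ for some $c_0>0$. Let
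$$B=\{a:\Delta_a>\beta,\ \psi_{P_a}(p\eta)\le-2c_0\}.$$
An infinite $M$ would have a limit law in $\mathcal L^-$ with $\psi_Q(p\eta)\ge-2c_0$. So $M$ is finite, which gives (S2). Lemma 4.1 gives (S3) for small $\beta$.

By Theorem 3.2, the first time with $g_t\le\rho$ is almost surely finite. The process $(\pi_t)$ is Markov, so Lemma 4.4 applies from that time. It gives $\Pr(\limsup g_t>\beta)\le\delta$. Let $\delta\to0$ and then $\beta\to0$. ∎

### B.3. Proof of Theorem 5.3

Constants here depend only on $(\eta,\Delta,\delta)$. Each of the five events used below is chosen to fail with probability at most $\delta/5$. Take $\rho$ from Lemma 4.4 with $\beta=\gamma=\Delta/2$, $G=\{a^*\}$ and $B=\emptyset$. Let $T_0$ be the first time with $g_t\le\rho$, and put $q=\pi_1(a^*)$.

**Before $T_0$.** We have $\mathbb E_t\xi(a^*)=\eta\pi(a^*)g$ and $\mathbb E_t\xi(a^*)^2\le(\eta/\Delta)\,\mathbb E_t\xi(a^*)$. By Lemma D.1, with high probability,
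$$\theta_t(a^*)\ge\theta_1(a^*)-C+\frac\eta2\sum_{s<t}\pi_s(a^*)g_s\qquad\text{for all }t.\tag{11}$$
Since $g_s>\rho$ before $T_0$, the computation in the proof of Theorem 3.2 gives $\sum_{t<T_0}h_t\le C_1/q$.

By (4) and Markov's inequality, with high probability $D_t\le C/q$ as long as $\sum_{s<t}h_s\le C_1/q$. Then $h_t\ge e^{-C/q}$ before $T_0$. Therefore $T_0\le e^{C/q}$, and the regret of this phase is at most $2T_0$.

**After $T_0$.** Restart time at $T_0$ and normalize the weights to sum to one. On the good event in the proof of Lemma 4.4, we have $g_t\le\Delta/2$ forever, so $\pi_t(a^*)\ge1/2$.

On that event (8) holds, with $N\ge1/2$ and $H=\log(1+y(a^*))$. It gives $y(M)\le C\sqrt{y(a^*)}$. Since $y_t\ge w_t$,
$$1-\pi_t(a^*)\le C\,w_t(a^*)^{-1/2}.$$
As long as this inequality holds, (2) gives $\mathbb E_t\sqrt{w_{t+1}(a^*)}\le\sqrt{w_t(a^*)}+C$. So $\sqrt{w_t(a^*)}/t^2+C/t$, stopped at the first violation, is a nonnegative supermartingale. With high probability, therefore, $\theta_t(a^*)\le4\log t+C$ for all $t$.

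Combine this with (11) for the restarted process. The regret of the $T$ rounds after the restart is at most $(16/\eta)\log(T+1)+C$. Adding the two phases proves the theorem. ∎

### B.4. Proof of Proposition 5.4

All rewards are deterministic. Action $a^*$ has reward $1$ and weight $q\le1/4$. Action $b$ has reward $1/2$ and weight $1/2$. A set $S$ of $\lceil1/q\rceil$ actions with reward $0$ shares the remaining weight equally.

Until $a^*$ is sampled, only samples of $b$ change the weights. They raise $w(b)$ and lower all other weights, so $\pi(b)\ge1/2$ and $g\ge1/4$. While $w(S)\ge1/8$, each such sample increases $w(b)$ by at least $\frac\eta2\pi(b)w(S)\ge\eta/32$. For $a\in S$, it increases $1/w(a)$ by at most $(e^{\eta/2}-1)/w(b)$.

Over $T$ such samples, $1/w(a)$ thus grows by at most $C(1+\log T)$. For small $c$ and $q$ this is at most $1/w_1(a)$. So $w(S)\ge1/8$ persists by induction. The probability that $a^*$ appears among the first $T$ samples from $\{a^*,b\}$ is then at most
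$$\sum_{k<T}\frac q{1/2+\eta k/32}\le Cq(1+\log T)\le\frac12.\qquad∎$$

## C. Proofs of Non-convergence

Constants here do not depend on $n$. Put $w_0=n^{-1-\nu}$, and $x(a)=w(a)/w_0$ for $a\in B$.

In the reduced model, $\tau_t\to\infty$ almost surely. The proof of Lemma 3.1 needs only one change. The total gain of the unfrozen logits is now $D_t-\sum_{s<t}\xi_s(0)$. The extra sum converges on $\{\sum h_t<\infty\}$, because $\mathbb E_t|\xi_t(0)|\le2\eta h_t$.

Since action $0$ has weight $1$, every $a\ne0$ satisfies
$$\pi(a)(1-\pi(a))\ge\frac{h\,w(a)}{1+w(a)}.\tag{12}$$

### C.1. Proof of Lemma 4.5

Let $V=\sum_Bx^\lambda$, so that $V_1=n$. Before $\sigma$, each term is at most $J=n^{\lambda(k+1+\nu)}=o(n)$. With $\alpha=c\sum_Bx^\lambda\pi(1-\pi)$, the hypothesis and (1)–(2) give
$$\mathbb E_t[V'-V]\ge\alpha,\qquad|V'-V|\le CJ,\qquad\mathbb E_t|V'-V|\le C\alpha.$$
By Lemma D.1, with probability at least $1-e^{-n/(CJ)}$,
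$$V_t\ge I_t:=\frac n2+\frac12\sum_{s<t}\alpha_s\qquad\text{for all }t\le\sigma.$$
On this event, the actions with $x^\lambda\ge1/4$ contribute at least $V/2$ to $V$. By (12), $\alpha_t\ge c\,h_tw_0I_t$ for $t<\sigma$. Therefore
$$\tfrac n2\,e^{cw_0\tau_t}\le I_t\le V_t\le n^2.$$
So $\tau_t\le C\log(n)/w_0$ for all $t<\sigma$. Since $\tau_t\to\infty$ and $h_t\le1$, the claim follows. ∎

### C.2. Proof of Lemma 4.6

Fix a small $\mu\in(0,\min(\nu,1/4))$.

**Step 1: $B$ is dormant at first.** Let $k=4/\mu$. While $\max_Bx\le n^{\mu/2}$, (2) gives $\mathbb E_te^{k\xi(a)}\le1+Chw_0n^{\mu/2}$ for $a\in B$. So $e^{-Cw_0n^{\mu/2}\tau_t}\sum_Bx^k$ is a supermartingale until this bound fails. It starts at $n$, and a failure makes $\sum_Bx^k>n^2$.

Hence, with probability $1-O(1/n)$, we have $\max_Bx\le n^{\mu/2}$ whenever $\tau_t\le2\ell n^{-\mu}$. We call this bound *dormancy*. It implies $w(a)\le n^{-1-\nu/2}$ on $B$, and so $w(B)\le n^{-\nu/2}$.

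**Step 2: $F$ descends.** Define
$$S=\sum_{a\in F}\log(\ell w(a)),\qquad s_0=2|F|\mu\log n,\qquad s_1=\log^2n.$$
For large $n$, $s_0<S_1\le C\log n$. Let $T_0$ be the first time that $S\notin[s_0,s_1]$, or $\tau_t>\ell n^{-\mu}$, or dormancy fails. For $t<T_0$, (3) and the update rule give
$$\mathbb E_t\xi(F)\le-\eta\pi(0)\sum_F\pi(a)\Delta_a+2\eta n^{-\nu/2}\pi(F)\pi(0),$$
$$\mathbb E_t\xi(F)^2\ge\eta^2\Big[\pi(0)\pi(F)^2(r^*)^2+\pi(0)^2\sum_F\pi(a)r(a)^2\Big].$$
Since $r^*\ne0$, the numbers $\Delta_a+r(a)^2$ are bounded away from zero. Also $\pi(0)+\pi(F)\ge1/2$.

The function $f(s)=s-s^2/(4s_1)$ has derivative in $[1/2,1]$ on $[0,s_1]$. So for large $n$,
$$\mathbb E_t[f(S')-f(S)]\le-\frac c{s_1}\,\pi(F)\pi(0).$$
Since $f(s)\ge s/2$ on $[0,2s_1]$, optional stopping gives
$$\Pr(S_{T_0}>s_1)\le\frac C{\log n},\qquad\mathbb E\sum_{t<T_0}\pi_t(F)\pi_t(0)\le C\log^3n.$$
Before $T_0$, we have $w(F)\ge e^{S/|F|}/\ell\ge n^{2\mu}/\ell$, so $\pi(F)\pi(0)\ge hn^{2\mu}/(3\ell)$. Thus $\mathbb E\tau_{T_0}=o(\ell n^{-\mu})$. With probability tending to one, therefore, $S_{T_0}<s_0$ and dormancy holds through $T_0$.

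**Step 3: $F$ stays low.** For $a\ne0$, the negative part $(\log\ell w(a))_-$ can change only when $\ell w(a)\le e^\eta$. By (2), its expected absolute increment is at most $Ch/\ell$. Let $\varrho=n^{-1-\nu/4}$ and
$$\Psi=\sum_F(\log\ell w)_++\varrho\sum_B(\log\ell w)_+ .$$
The negative parts on $F$ start at zero and have expectation $O(n^{-\mu})$ at $T_0$. Also $\varrho n\log n\to0$. So $\Psi_{T_0}\le s_0+1$ with probability tending to one.

While $\Psi\le\frac\nu2\log n$, we have $w(F)\le|F|n^{\nu/2}/\ell=o(\varrho)$. By (3), for large $n$,
$$\mathbb E_t[\xi(F)+\varrho\xi(B)]\le\eta\pi(B)\pi(0)\big[2w(F)+\varrho(2w(F)-\Delta_Q)\big]\le0.$$
Adding back the negative parts gives $\mathbb E_t[\Psi'-\Psi]\le Ch/\ell$.

By optional stopping, the probability that $\Psi$ exceeds $\frac\nu2\log n$ at some $t\ge T_0$ with $\tau_t\le\ell$ is at most $4|F|\mu/\nu+o(1)$. Choose $\mu$ so that $4|F|\mu/\nu<\delta$. ∎

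### C.3. From the Reduced Model to Generic Policies

Let $\mathcal A_j$ be the set of actions whose law is within Wasserstein-1 distance $1/j$ of $Q$. Fix $\kappa\in(0,1/2)$. Let $E_j(S)$ denote either of the following two families of events:
$$\Big\{\exists t\ge j:\ \max_{a\in S}\pi_t(a)>\kappa\ \text{ or }\ \pi_t(S)>1-1/j\Big\},\tag{13}$$
$$\Big\{\exists T\ge j:\ \sum_{t\le T}\pi_t(S)>T/2\Big\}.\tag{14}$$

**Lemma C.1.** *Suppose that $\Pr(E_j(B))\to1$ as $n\to\infty$ in the reduced model, for every $j$, every $F$ and all initial weights on $F$. Then for generic $\pi_1$, Algorithm 1 almost surely satisfies $E_j(\mathcal A_j)$ for all $j$.*

**Proof.** Let $U_j=\{\pi_1:\Pr(E_j(\mathcal A_j))>1-1/j\}$. The events $E_j(\mathcal A_j)$ decrease in $j$, so all of them have probability one on $\bigcap_jU_j$. We show that each $U_j$ is open and dense.

*Openness.* For a fixed finite sequence of actions and rewards, the resulting policies and the likelihood of the actions are continuous in $\pi_1$. The events are defined by strict inequalities. By Fatou's lemma, their probabilities up to a finite horizon are lower semicontinuous in $\pi_1$. So is the supremum over horizons.

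*Density.* Given $\pi_1$, choose a finite $F$ such that $m=\pi_1(F^c)>0$ is small. Assign new weights to disjoint sets of actions as follows:

- $\pi_1(a)/m$ to each $a\in F$;
- $n^{-1-\nu}$ to each of $n$ actions in $\mathcal A_N$, which form $B$;
- $1/N$ to each of $N$ actions whose laws are within $1/N$ of $P_*$;
- positive weights with total $1/N$ to all other actions.

After normalization, this policy is within $3m$ of $\pi_1$ for large $n$ and $N$.

Fix $n$ and a horizon $T$ such that, in the reduced model, $E_j(B)$ occurs by time $T$ with probability greater than $1-1/j$. Now let $N\to\infty$. Up to time $T$, every weight changes by a factor of at most $e^{\eta T}$. At most $T$ actions of the third group are sampled, and the other logits in that group move by $O(1/N)$. So the third group has total weight $1+O(1/N)$, and the fourth has total weight $O(1/N)$.

The rewards can be coupled with those of the reduced model, with expected error at most $1/N$. By induction on $t$, the probabilities of the actions in $F\cup B$ up to time $T$ converge jointly in law to those of the reduced model. The event is open, and $B\subseteq\mathcal A_j$ for $N\ge j$. Hence the new policy lies in $U_j$ for large $N$. ∎

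### C.4. Proof of Theorem 5.1, part 2

Choose $\lambda\in(0,1)$ with $\psi_Q(\lambda\eta)>0$, and $\nu>0$ with $\lambda(1+2\nu)<1$. By Lemma 4.1 and $g\ge0$, there are $c>0$ and $\kappa\in(0,1/2)$ such that
$$\mathbb E_te^{\lambda\xi(a)}\ge1+c\pi(a)\qquad\text{whenever }a\in B\text{ and }\pi(a)\le\kappa.$$
In the reduced model, let $\sigma$ be the first time that some $a\in B$ has $\pi(a)>\kappa$ or $w(a)>n^\nu$.

Apply Lemma 4.5 with $k=\nu$, and Lemma 4.6. With probability at least $1-\delta-o(1)$, we have $T_0<\sigma<\infty$ and $w_\sigma(F)\le1$. At time $\sigma$, therefore, either $\max_B\pi>\kappa$ or $\pi(B)\ge1-2n^{-\nu}$. Also $\sigma\ge j$ for large $n$, since weights grow by a factor of at most $e^\eta$ per round.

As $\delta$ is arbitrary, Lemma C.1 applies to the events (13). Actions in $\mathcal A_j$ have gaps at least $\Delta_Q-1/j$, so $\limsup g_t\ge\kappa\Delta_Q$ almost surely for generic $\pi_1$. The lower limit is given by Theorem 3.2.

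Now suppose that $r^*>0$. Then $\psi_Q(\eta)>0$ implies $Q((x,1])>0$ for some $x>0$. For large $j$, the probabilities $P_a((x,1])$ are bounded below on $\mathcal A_j$. Sampling $a$ with a reward above $x$ raises its logit by at least $\eta x(1-\pi(a))$ and lowers all other logits.

So if $a\in\mathcal A_j$ and $\pi(a)>\kappa$, a bounded run of such rounds gives $\pi(a)>1-1/j$. For fixed $j$, this run has probability bounded below. By Lemma D.2(c), $\pi_t(\mathcal A_j)>1-1/j$ infinitely often. Letting $j\to\infty$ gives $\limsup g_t\ge\Delta_Q$. ∎

### C.5. Proof of Theorem 5.5

Here $r^*=1$, and every Bernoulli law is a limit law. Use the reduced model with $\nu=1/2$, $P_*=\mathrm{Ber}(1)$ and $Q=\mathrm{Ber}(1-\Delta)$. Step 2 below provides a constant $k_0$ that depends only on $\eta$ and is valid for all $\Delta\le1/2$. Set
$$k=2k_0+12,\qquad\lambda=\frac1{k+2},\qquad\Delta=\frac{\lambda\eta e^{-\eta}}8.$$
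Let $\sigma$ be the first time that $\max_Bw>n^k$.

**Step 1: an outbreak occurs.** Fix $a\in B$ and write $\pi=\pi(a)$. Let $\bar\Delta$ be the mean gap of the sampled action, given that it is not $a$. Then
$$\mathbb E_t\xi(a)=\eta\pi(1-\pi)(\bar\Delta-\Delta),\qquad\mathbb E_t\xi(a)^2\ge\eta^2\pi(1-\pi)(1-\Delta-\bar\Delta).$$
Since $e^x\ge1+x+e^{-\eta}x^2/2$ for $|x|\le\eta$, and $4\Delta\le1$,
$$\mathbb E_te^{\lambda\xi(a)}-1\ge\lambda\eta\pi(1-\pi)\big[\bar\Delta-\Delta+4\Delta(1-\Delta-\bar\Delta)\big]\ge2\lambda\eta\Delta\,\pi(1-\pi).$$
By Lemmas 4.5 and 4.6, with probability at least $1-\delta-o(1)$, we have $T_0<\sigma$, $\tau_\sigma\le\ell$, and $w(F)\le\Delta/4$ on $[T_0,\sigma]$. The last bound implies $g\le\Delta$ on that interval.

**Step 2: at most two weights are large.** For a triple $I\subset B$, let $\Lambda=\log\sum_{i\in I}1/w(i)$. Let $\omega$ be the distribution on $I$ proportional to $1/w$. Label the triple so that $\pi(1)\ge\pi(2)\ge\pi(3)$. Then
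$$\omega(3)\ge\tfrac13,\qquad\omega(2)\ge\frac{\pi(3)}{3\pi(2)},\qquad\pi(2)\le\tfrac12,\qquad\omega(i)\pi(i)\le\pi(3).$$
Taylor's theorem gives
$$\Lambda'-\Lambda\ge-\sum_i\omega(i)\xi(i)+\tfrac12e^{-4\eta}\omega(2)\omega(3)(\xi(2)-\xi(3))^2.$$
When $g\le\Delta$, the first term has nonnegative expectation. With probability at least $\pi(2)/2$, action $2$ is sampled with reward $1$, and then $\xi(2)-\xi(3)\ge\eta/2$. Hence $\mathbb E_t[\Lambda'-\Lambda]\ge c\pi(3)$.

Also $|\Lambda'-\Lambda|\le\eta$ and $\mathbb E_t|\Lambda'-\Lambda|\le C\sum_i\omega(i)\pi(i)\le C\pi(3)$. These constants depend only on $\eta$.

On the event of Step 1, $\Lambda_{T_0}\ge0$. Apply Lemma D.1 to the rounds $t\ge T_0$ with $g_t\le\Delta$, with $x=C\log n$, and take a union bound over triples. We obtain $k_0=k_0(\eta)$ such that, outside an event of probability $O(1/n)$, at most two weights in $B$ exceed $n^{k_0}$ at time $\sigma$.

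**Step 3: the outbreak lasts.** At time $\sigma$, let $I$ consist of the heaviest action of $B$, together with the second heaviest if its weight exceeds $n^{k/2}$. Let $\chi$ be $w(I^c)$ divided by the geometric mean of the weights in $I$. By Step 2, $\chi_\sigma\le n^{-4}$ for large $n$.

We always have $\pi(I^c)\le\chi$. A round that samples from $I$ changes $\log\chi$ by at most $2\eta\chi$. So with probability $1-O(n^{-2})$, the next $n^2$ rounds all sample from $I$ and keep $\chi\le2n^{-4}$. For $T=\sigma+n^2$,
$$\sum_{t\le T}(1-\pi_t(B))\le\ell\Big(1+\sup_{t<\sigma}w_t(F)\Big)+1.\tag{15}$$

**Step 4: $w(F)$ is bounded independently of $n$.** Let $\gamma>0$ be the smallest difference between two means in $F\cup\{0\}$.

First remove $B$. We show by induction, from the worst action of $F$ upward, that $w_t(a)\to0$ almost surely. Once the actions worse than $a$ have total weight below $\gamma/4$, (3) gives
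$$\mathbb E_t\xi(a)\le-\tfrac12\eta\gamma\,\pi(a)(1-\pi(a)).$$
The sum $\sum_t\pi_t(a)(1-\pi_t(a))$ diverges. Otherwise $\theta_t(a)$ would converge, and (12) would contradict $\tau_t\to\infty$. Lemma D.1 now gives $\theta_t(a)\to-\infty$.

Restore $B$. Whenever $w(F\cup B)\le\gamma/2$, every $a\in F$ has $\mathbb E_t\xi(a)\le-\eta\gamma\pi(a)/2$. By Lemma D.1 there is $x$ with the following property. From any fixed time on, with probability at least $1-\delta$, no logit in $F$ rises by $x$ while this condition holds.

Choose $t_0$ such that, without $B$, we have $w_{t_0}(F)<\gamma e^{-x}/4$ with probability greater than $1-\delta$. The same holds with $B$ for large $n$, because $w(B)\to0$ over a fixed horizon. By dormancy, $w(F)\le\gamma/4$ then persists from $t_0$ to $T_0$. Before $t_0$ we have $w(F)\le e^{\eta t_0}w_1(F)$, and Step 1 covers $[T_0,\sigma]$.

Thus, with probability at least $1-3\delta-o(1)$, the right side of (15) is $O(\ell)=o(n^2)$. As $\delta$ is arbitrary, Lemma C.1 applies to the events (14). It gives $\limsup_T\mathrm{Reg}_T/T\ge\Delta/2$ almost surely for generic $\pi_1$. ∎

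## D. Supporting Results

Below, $X_t$ and $E_t$ are determined at the end of round $t$, and $\alpha_t\ge0$ is determined before round $t$.

**Lemma D.1.** *Suppose that $|X_t|\le b$, $\mathbb E_tX_t\ge\alpha_t$ and $\mathbb E_tX_t^2\le b\alpha_t$. Then for all $x>0$,*
$$\Pr\Big(\exists t:\ \sum_{s<t}(X_s-\alpha_s/2)\le-x\Big)\le e^{-x/(2b)}.$$

**Proof.** The bound $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives $\mathbb E_te^{-X_t/(2b)}\le e^{-\alpha_t/(4b)}$. Hence $\exp\big(-\frac1{2b}\sum_{s<t}(X_s-\alpha_s/2)\big)$ is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎

**Lemma D.2** (Standard forms of Lévy's Borel–Cantelli lemma and zero–one law). *The following hold almost surely.*

- *(a) If $X_t\ge0$ and $\sum_t\mathbb E_tX_t<\infty$, then $\sum_tX_t<\infty$.*
- *(b) If $\sum_t\mathbb E_t\mathbb I\{E_t\}=\infty$, then infinitely many of the events $E_t$ occur.*
- *(c) Fix $c>0$. If $\mathbb E_t\mathbb I\{\bigcup_{s\ge t}E_s\}\ge c$ for infinitely many $t$, then infinitely many of the events $E_t$ occur.*
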